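# On the Price of Irrevocable Case Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-based learner with a fixed similarity measure can do nothing but select cases. The weakest selection strategies of Globig and Lange must store a case when it arrives and can never remove it. We determine what this restriction costs on random examples, for an arbitrary given similarity measure.

One such strategy comes within $\varepsilon$ of the best case base contained in $m$ examples after reading $(m/\varepsilon)^{O(1/\varepsilon)}$ examples. It needs no knowledge of the distribution and no larger case base. The order of the exponent is optimal, even for noise-free data and metric similarity, and even if the strategy may delete cases from a case base of size $m^{1/25}$. Moreover, one fixed language is learnable at a polynomial rate by free selection, but at no polynomial rate by irrevocable selection. Exact learning behaves differently: if $m$ examples are likely to contain a correct case base, then a suitable fixed filter collects one from $O(m^2\log m)$ examples.

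## 1 Introduction

A case-based classifier answers a query with the label of the most similar stored case. Its quality depends on which cases were stored. Some methods, such as Hart's condensing rule [5], may return to all the data. Others, such as IB2 [1], decide on each case once and for all. How much is lost in the second way?

Globig and Lange [4] made this question precise. They classified selection strategies by two properties: whether earlier examples remain accessible, and whether stored cases may be deleted. From informant, either ability suffices to identify every indexed family in the limit, whereas some families cannot be identified if both are missing (cf. also [3, 10]).

Their positive results use a similarity measure designed for the family, and they do not bound the number of examples. In an application the measure is usually given, and examples are limited. We therefore fix an arbitrary measure, draw the examples independently from an arbitrary distribution, and compare with the best case base that an omniscient selector could extract from $m$ examples. We obtain the following answers.

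| Goal | Examples for irrevocable selection |
|---|---|
| Match the selector up to error $\varepsilon$ | $(m/\varepsilon)^{O(1/\varepsilon)}$ suffice (Theorem 4) |
| The same, even if the selector has error $2^{-\Omega(1/\varepsilon)}$ | $m^{\Omega(1/\varepsilon)}$ may be necessary (Theorem 12) |
| Reach error $\varepsilon$, if the selector needs $\mathrm{poly}(1/\varepsilon)$ examples | No polynomial bound holds in general (Theorem 13) |
| Match an exactly correct selector, knowing the distribution | $O(m^2\log m)$ suffice (Theorem 7) |

The closest quantitative work is that of Sabato and Hess [9]. They emulate on a stream any algorithm that selects $k$ elements from a pool of $m$. Their expected stream length is at most $m^2(em/(k-1))^{k-1}$, and they prove that an exponent linear in $k$ is unavoidable for exact emulation in general. Since case bases may be large, this bound can be exponential in $m$. Theorem 4 shows that $k$ disappears from the exponent when the aim is to preserve the error of a nearest-neighbor classifier. Our lower bounds also concern the error, so they apply to strategies that select entirely different cases, or more of them.

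Hess and Sabato [6] obtain constant-factor guarantees for irrevocable selection of $k$-median centers. Their analysis uses the triangle inequality, and an additional center never increases the cost. In our problem the measure is arbitrary, and an additional case can do harm.

Section 3 contains the upper bounds and Section 4 the lower bounds.

## 2 Preliminaries

Let $A$ be a finite alphabet, and write $[n]=\{1,\dots,n\}$. A *case* is an element of $A^+\times\{+,-\}$, and a *case base* is a finite set of cases. A *similarity measure* is a total computable function $\sigma:A^+\times A^+\to\mathbb Q\cap[0,1]$.

We use the standard semantics (cf. [4]). A word $w$ belongs to $L_{st}(CB,\sigma)$ iff some $(c,+)\in CB$ satisfies $\sigma(c,w)>0$ and $\sigma(c,w)>\sigma(c',w)$ for all $(c',-)\in CB$.

A *source* is a probability distribution $D$ on the cases. It is a source *for $L$* if its labels agree with the language $L$. The examples $z_1,z_2,\dots$ are drawn independently from $D$. By $\mathrm{err}(CB)$ we denote the probability that $L_{st}(CB,\sigma)$ misclassifies a case drawn from $D$.

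**Definition 1** (cf. [4]). A *strategy* determines a case base $CB_t\subseteq\{z_1,\dots,z_t\}$ from the first $t$ examples, where $CB_0=\emptyset$. Every strategy is of type **DE-RA**. It is of type

- **MO-RA** if always $CB_{t-1}\subseteq CB_t$,
- **DE-LC** if always $CB_t\subseteq CB_{t-1}\cup\{z_t\}$,
- **MO-LC** if both conditions hold.

Thus **MO-LC** is irrevocable selection. As in [4], decisions may depend on the whole history. An *informed* strategy may in addition depend on $D$, use random choices, and be non-computable. Our lower bounds hold for informed strategies.

**Definition 2.** For $1\le k\le m$, let
$$\mathrm{opt}(m,k)=\mathbb E\,\min\{\mathrm{err}(CB)\mid CB\subseteq\{z_1,\dots,z_m\},\ |CB|\le k\},$$
and let $\mathrm{opt}(m)=\mathrm{opt}(m,m)$.

No strategy holding at most $k$ cases at time $m$ has a smaller expected error. An informed **MO-RA** strategy attains this value by storing nothing before time $m$. An informed **DE-LC** strategy attains it by deleting nothing before time $m$. So the types left to study are **MO-LC**, and **DE-LC** with a bounded case base.

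Given a non-empty $CB$ and a word $w$, choose a case of $CB$ of greatest similarity to $w$. Prefer negative cases, and break remaining ties by a fixed order. We call this case *decisive* for $w$.

**Lemma 3.** *If $CB'\subseteq CB$ contains the case of $CB$ that is decisive for $w$, then $CB'$ and $CB$ classify $w$ alike.*

*Proof.* If the decisive case is negative or has similarity $0$, both reject $w$. Otherwise it is positive, has positive similarity, and is strictly more similar to $w$ than every negative case. Then both accept $w$. □

## 3 The Power of Irrevocable Selection

In this section $\sigma$ and $D$ are arbitrary. In particular, the labels may be noisy.

### 3.1 Approximate Learning

**Theorem 4.** *Given $\sigma$, integers $1\le k\le m$, and a rational $0<\varepsilon\le 1/2$, one can construct a computable deterministic **MO-LC** strategy that stores at most $k$ cases and has the following property. For every source, its expected error after $(m/\varepsilon)^{O(1/\varepsilon)}$ examples is at most*
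$$\mathrm{opt}(m,k)+\varepsilon .$$
*The constant in the exponent is absolute.*

We first construct an informed strategy. As in [9], it generates the selector's cases one at a time from their conditional distributions. The new step is to order these cases by influence and to omit those for which the wait would be too long. In this order the omitted cases have little total influence.

**Lemma 5.** *Let $r\ge2$ be an integer. There is an informed **MO-LC** strategy that stores at most $k$ cases and has expected error at most $\mathrm{opt}(m,k)+3/r$ after $(mkr)^{r+1}$ examples.*

*Proof.* For every sample of size $m$, fix a minimizing case base in Definition 2. The *weight* of one of its cases is the probability that this case is decisive for a word drawn from $D$. List the cases in order of non-increasing weight, breaking ties by a fixed order. This yields a random sequence $X=(X_1,\dots,X_K)$ of distinct cases, with $K\le k$ and weights $W_1\ge\dots\ge W_K$ of sum at most $1$.

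Let $p(u)$ be the probability that the sequence $u$ is a prefix of $X$. The members of a prefix occur at distinct positions of the sample. Hence
$$p(x_1,\dots,x_j)\le m^jD(x_1)\cdots D(x_j).$$
For $p(u)D(x)>0$, put
$$\rho(u,x)=\frac{p(ux)}{p(u)D(x)},\qquad R_j=\rho\big((X_1,\dots,X_{j-1}),X_j\big).$$
The product of these ratios telescopes, so
$$R_1\cdots R_j\le m^j\qquad(j\le K).\tag{1}$$
Set $\gamma=1/(kr)$ and $H=(m/\gamma)^r$. Call an index $j$ *expensive* if $R_j>H$. Let $X'$ be the set of those $X_j$ whose index is not expensive.

*Claim 1: $\mathbb E\,\mathrm{err}(X')\le\mathrm{opt}(m,k)+2/r$.*

For each $j$,
$$\Pr[K\ge j,\ R_j<\gamma]=\sum_{|u|=j-1}\ \sum_{x:\rho(u,x)<\gamma}p(u)\rho(u,x)D(x)\le\gamma .$$
So, with probability at least $1-1/r$, all $R_j$ are at least $\gamma$. Assume this.

If $a$ of the first $j$ indices are expensive, then (1) gives $H^a\gamma^j\le m^j$, that is, $ar\le j$. Thus the $a$-th expensive index is at least $ar$, and its weight is at most
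$$W_{ar}\le\frac{W_{(a-1)r+1}+\dots+W_{ar}}{r}.$$
Summing over $a$, the omitted cases have total weight at most $1/r$. By Lemma 3, omitting them increases the error by at most $1/r$. This proves the claim.

*Claim 2: An informed **MO-LC** strategy can produce a case base distributed as $X'$, reading at most $kH$ examples in expectation.*

The strategy maintains a sequence $u$, initially empty. Let
$$c(u)=\sum_{x:\rho(u,x)\le H}\rho(u,x)D(x).$$
In each round it takes one of the following actions.

- For each $x$ with $\rho(u,x)>H$: with probability $\rho(u,x)D(x)$, append $x$ to $u$. Nothing is read or stored.
- With probability $c(u)$, read examples until one is accepted. An example $x$ is accepted with probability $\rho(u,x)/H$ if $\rho(u,x)\le H$, and is rejected otherwise. Store the accepted example and append it to $u$.
- With the remaining probability, stop.

The second action returns $x$ with probability $\rho(u,x)D(x)/c(u)$. Hence every $x$ is appended with total probability $p(ux)/p(u)$. The final sequence is therefore distributed as $X$, and the stored set as $X'$.

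The second action is taken with probability $c(u)$ and then reads $H/c(u)$ examples in expectation. It is possible in at most $k$ rounds. This proves the claim.

By Markov's inequality, the strategy reads more than $rkH\le(mkr)^{r+1}$ examples with probability at most $1/r$. Stopping it at that time adds at most $1/r$ to its expected error. □

Next we remove the knowledge of $D$. The method is backward induction on samples (cf. [8]), with a separate block of examples for each stage as in [6].

**Lemma 6.** *Given $\sigma,N,k,r$, one can construct a computable deterministic **MO-LC** strategy that reads $O(r^2N^6)$ examples and stores at most $k$ cases. For every source, its expected error exceeds by at most $1/r$ that of any informed **MO-LC** strategy which reads $N$ examples and stores at most $k$ cases.*

*Proof.* For $|B|\le k$, let $B\oplus z=B\cup\{z\}$ if this set has at most $k$ elements, and let $B\oplus z=B$ otherwise. Define
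$$V_N(B)=\mathrm{err}(B),\qquad V_{t-1}(B)=\mathbb E_{z\sim D}\min\{V_t(B),V_t(B\oplus z)\}.$$
By backward induction, every informed strategy in the statement has expected error at least $V_0(\emptyset)$.

Our strategy first reads blocks $U_1,\dots,U_{N+1}$ of $s$ examples each and stores nothing. Let $\hat V_N(B)$ be the empirical error of $B$ on $U_{N+1}$. Define $\hat V_{t-1}$ from $\hat V_t$ by the above recursion, replacing the expectation by the average over $U_t$.

The strategy then reads further examples $y_1,\dots,y_N$. Starting from $B_0=\emptyset$, it takes as $B_t$ one of $B_{t-1}$ and $B_{t-1}\oplus y_t$ with least $\hat V_t$.

Let $\|Y\|=(\mathbb E|Y|^N)^{1/N}$ and $\Delta_t=\sup_B\|\hat V_t(B)-V_t(B)\|$. By Hoeffding's inequality [7], an average of $s$ independent $[0,1]$-valued variables differs from its mean by at most $\beta=O(\sqrt{N/s})$ in this norm. Moreover, $U_t$ is independent of $\hat V_t$, and
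$$\big\|\max(|Y|,|Y'|)\big\|\le2^{1/N}\max(\|Y\|,\|Y'\|).$$
Thus $\Delta_N\le\beta$ and $\Delta_{t-1}\le2^{1/N}\Delta_t+\beta$. It follows that $\Delta_t\le4N\beta$ for all $t$.

Let $M$ be the maximum of $|\hat V_t(B)-V_t(B)|$ over $t\in[N]$ and all $B\subseteq\{y_1,\dots,y_N\}$ with $|B|\le k$. The $y_i$ are independent of the blocks, so
$$\mathbb EM\le(N2^N)^{1/N}\cdot4N\beta\le16N\beta .$$
The choice of $B_t$ gives
$$V_t(B_t)\le\min\{V_t(B_{t-1}),V_t(B_{t-1}\oplus y_t)\}+2M.$$
Since $y_t$ is independent of $B_{t-1}$, the minimum has expectation $\mathbb EV_{t-1}(B_{t-1})$. Summing over $t$ yields
$$\mathbb E\,\mathrm{err}(B_N)\le V_0(\emptyset)+32N^2\beta .$$
A suitable $s=O(r^2N^5)$ makes the last term at most $1/r$. □

*Proof of Theorem 4.* Apply Lemmas 5 and 6 with $r=\lceil4/\varepsilon\rceil$ and $N=(mkr)^{r+1}$. □

The semantics entered only through Lemma 3. Hence the proof also covers several classes, and any computable loss with values in $[0,1]$. For a vote among the $\kappa$ most similar cases, with ties broken by a fixed order, call all these cases decisive. The weights then sum to at most $\kappa$, and the exponent becomes $O(\kappa/\varepsilon)$.

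### 3.2 Exact Learning

If the selector makes no error, or an extremely small one, a much simpler strategy is available. It collects every example that passes a fixed filter.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $\eta\ge0$, and suppose that $m$ examples contain a case base of error at most $\eta$ with probability at least $1/2$. Then there is a finite set $F$ of cases such that, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\mathrm{err}\big(F\cap\{z_1,\dots,z_N\}\big)\le N\eta\qquad\text{for all }N\ge Cm^2\log(2m/\delta).$$

*Proof.* Call a case base *good* if its error is at most $\eta$. If the empty case base is good, take $F=\emptyset$. Assume from now on that it is not.

By Lemma 3, a union of case bases classifies each word as one of them does. So a non-empty union of at most $N$ good case bases has error at most $N\eta$.

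Let $g(F)$ be the probability that $m$ examples contain a good case base included in $F$. For $z\in F$, let $q_F(z)$ be the probability that some good $B$ satisfies
$$z\in B\subseteq F\cap\{z,z_1,\dots,z_{m-1}\}.$$
A union bound over the position of $z$ gives
$$g(F)-g(F\setminus\{z\})\le mD(z)q_F(z).$$
Start with a finite $F$ such that $g(F)\ge3/8$. As long as some $z\in F$ has $q_F(z)<1/(4m)$, remove it. Altogether $g$ decreases by at most $1/4$. The final set satisfies $g(F)\ge1/8$, and $q_F(z)\ge1/(4m)$ for all $z\in F$.

Let $CB_N=F\cap\{z_1,\dots,z_N\}$ and $b=\lfloor(N-1)/m\rfloor$. Fix $j\le N$ and condition on the value of $z_j\in F$. The other examples contain $b$ disjoint blocks of length $m$. Hence the probability that $z_j$ lies in no good subset of $CB_N$ is at most $e^{-b/(4m)}$. Also, $CB_N$ is empty with probability at most $(7/8)^b$.

Consequently, $CB_N$ is a non-empty union of at most $N$ good case bases, except with probability $(N+1)e^{-b/(8m)}$. If $C$ is large enough, the sum of these bounds over $N\ge Cm^2\log(2m/\delta)$ is at most $\delta$. □

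Suppose that $\eta=0$ and that $D$ is a source for $L$ under which every word has positive probability. Then the filtered case bases describe exactly $L$ from the stated time on. The filter depends on the source. By Lemma 6 we also obtain a consequence for strategies that do not know it.

**Corollary 8.** *If $\mathrm{opt}(m)=O(m^{-a})$ for some $a>2$, then computable **MO-LC** strategies reach expected error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ examples.*

*Proof.* By Markov's inequality, Theorem 7 applies with $\eta=2\,\mathrm{opt}(m)$. For $\delta=1/m$ it gives an informed strategy with expected error $O(m^{2-a}\log m+1/m)$ after $N=O(m^2\log m)$ examples. Apply Lemma 6 with $k=N$ and $r=m$. □

## 4 The Limits of Irrevocable Selection

We now show that the exponent in Theorem 4 has the right order, and that Corollary 8 fails for small $a>0$. Both proofs use cases whose side effects must be repaired by further cases. Free selection finds economical repairs. Irrevocable selection needs more of them, and this excess multiplies from one round of repairs to the next.

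**Definition 9.** A *demand system* consists of

- countably many disjoint finite non-empty sets, called *regions*, whose elements are called *demands*; each region $R$ has a label and a weight $\lambda(R)$, and the weights sum to $1$;
- countably many *items*, each of which has a label and *holds* a set of demands;
- a distribution on the items, and a distribution $\nu$ on the positive integers.

We turn such a system into a learning problem. A *probe* is a triple $(R,\pi,i)$, where $R$ is a region, $\pi:R\to[|R|]$ is a bijection, and $\nu(i)>0$. It has the label of $R$. Encode items and probes as distinct words, and let $L$ consist of the positive ones.

With probability $1/2$ the source draws an item. Otherwise it draws a probe, choosing $R$ according to $\lambda$, $\pi$ uniformly, and $i$ according to $\nu$.

The measure $\sigma$ is symmetric, with $\sigma(w,w)=1$. Distinct items with equal labels have similarity $3/4$. If an item $c$ holds some demand of $R$, let
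$$\sigma\big(c,(R,\pi,i)\big)=\frac{2\max\{\pi(y)\mid y\in R,\ c\text{ holds }y\}+\chi}{4|R|+2},$$
where $\chi=1$ if $c$ and $R$ have equal labels, and $\chi=0$ otherwise. All remaining similarities are $0$. The use of a random ranking is borrowed from min-wise hashing [2].

Giving distinct words the distance $2-\sigma(v,w)$ defines a metric that orders neighbors as $\sigma$ does. In this sense $\sigma$ is *metric*. In both systems below, $\sigma$ is computable and $L$ is recursive.

Fix a case base. A demand of $R$ is *served* if a stored item with the label of $R$ holds it. It is *raised* if a stored item with the opposite label holds it. Denote these sets of demands by $S(R)$ and $C(R)$, and put
$$e(R)=\frac{|C(R)\setminus S(R)|}{|C(R)\cup S(R)|}.$$
If the denominator vanishes, let $e(R)=1$ for positive $R$ and $e(R)=0$ for negative $R$. Finally, let $\theta_N$ be the least $\nu$-measure of the complement of a set of $N$ integers.

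**Lemma 10.**

(1) *If $CB$ consists of items and contains both labels, then $\mathrm{err}(CB)=\frac12\sum_R\lambda(R)e(R)$.*

(2) *If $|CB|\le N$, then $\mathrm{err}(CB)\ge\frac{\theta_N}2\sum_R\lambda(R)e(R)$.*

*Proof.* Consider a probe $(R,\pi,i)$ that is not stored. If $C(R)\cup S(R)$ is empty, it is classified negative. Otherwise it is classified correctly iff the demand in this union with greatest $\pi$-value is served. For uniform $\pi$, that demand is uniform in the union. So the error probability is $e(R)$.

In (1), no probe is stored and all items are classified correctly. In (2), for each $R$ and $\pi$, the indices of unstored probes have measure at least $\theta_N$. □

The advantage of free selection comes from the following standard fact about the generalized birthday problem (cf. [11]).

**Lemma 11.** *Take $r$ independent lists, each of $\Lambda$ independent uniform vectors in $\mathbb F_2^n$, and fix $a\in\mathbb F_2^n$. Except with probability at most $2^n/\Lambda^r$, one can choose a vector from each list so that their sum is $a$.*

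*Proof.* Each of the $\Lambda^r$ choices succeeds with probability $2^{-n}$. These events are pairwise independent, since each of two distinct choices uses a list position that the other does not. Apply Chebyshev's inequality. □

### 4.1 The Exponent is Optimal

**Theorem 12.** *For every integer $r\ge2$ and all sufficiently large $m$, there are a metric similarity measure, a finite language, and a source for it with the following properties.*

(1) *$\mathrm{opt}(m,k)\le16^{-r}$ for some $k=(\log m)^{O(r)}$.*

(2) *After any number $N\le m^{r/25}$ of examples, every informed **MO-LC** strategy has expected error at least $1/(2600r)$, however many cases it stores.*

(3) *The same bound holds for every informed **DE-LC** strategy that never holds more than $m^{1/25}$ cases.*

For small $\varepsilon$, take $r=\lfloor1/(5200\varepsilon)\rfloor$. Then $\mathrm{opt}(m,k)\le2^{-\Omega(1/\varepsilon)}<\varepsilon$, whereas these strategies need $m^{\Omega(1/\varepsilon)}$ examples to get below $2\varepsilon$. This matches Theorem 4.

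*Proof.* Put $h=80r$, $a=\lfloor\log_4m\rfloor$, and $n=ra$. Throughout, $r$ is fixed and $m$ tends to infinity.

Consider the tree of height $h$ in which an inner node $v$ has the children $(v,p,z)$, where $p\in[n]$ and $z\in\mathbb F_2^r$ has even weight. We use the following $2h+2$ regions, all of equal weight.

- A positive region $R_0$ with one demand.
- For $d\in[h]$, a negative region $P_d$. Its demands are the pairs $(v,i)$, where $v$ has depth $d-1$ and $i\in[r]$.
- For $d\in[h]$, a positive region $Q_d$. Its demands are the tuples $(v,p,i,b)$, where $v$ has depth $d-1$, $p\in[n]$, $i\in[r]$, and $b\in\mathbb F_2$.
- A negative region $G$ with one demand for each leaf, and $16^rn^h$ spare demands.

The items are as follows.

- Every node is a positive item. The root holds the demand of $R_0$. An inner node $v$ holds $(v,i)$ for all $i$. A node $(v,p,z)$ holds $(v,p,i,z_i)$ for all $i$. A leaf holds its demand in $G$.
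- For every inner node $v$, every $i\in[r]$, and every $x\in\mathbb F_2^n$, there is a negative item $(v,i,x)$, called a *link*. It holds $(v,i)$, and $(v,p,i,x_p)$ for all $p$.
- One negative *spare item* holds all spare demands.

To draw an item, choose uniformly a *kind*: a node, the spare item, or a pair $(v,i)$. In the last case draw the link $(v,i,x)$ with uniform $x$. The number of kinds is polynomial in $a$. Let $\nu$ be uniform on $[2m^r]$, so that $\theta_N\ge1/2$.

A *transversal at $v$* is a set of links $(v,1,x^1),\dots,(v,r,x^r)$. Its *sum* is $x^1+\dots+x^r$.

*Claim 1: Assertion (1) holds.*

With probability tending to $1$, every kind occurs at least $3^a$ times among the $m\ge4^a$ examples. By Lemma 11, a given inner node then lacks a transversal of sum $0$ with probability at most $(2/3)^n$. So, with probability tending to $1$, every inner node has one.

Store the root and the spare item. For each stored inner node $v$, store a transversal of sum $0$ and the $n$ children
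$$\big(v,p,(x^1_p,\dots,x^r_p)\big),\qquad p\in[n].$$
These children exist because the sum is $0$. The resulting case base has size $(\log m)^{O(r)}$ and contains $n^h$ leaves. We have $e(G)=1/(1+16^r)$, and $e(R)=0$ for all other regions. Lemma 10(1) proves the claim.

*Claim 2: For a strategy as in (2) or (3), the following holds with probability at least $1/2$.*

$(*)$ *Every node with a transversal in $CB_N$ has one in $CB_N$ whose sum has weight at least $n/4$.*

By Hoeffding's inequality, a uniform vector has weight below $n/4$ with probability at most $e^{-n/8}$. For large $m$ this is at most $m^{-r/12}$.

For an **MO-LC** strategy, consider at each node the transversal formed by the earliest stored link of each kind. Condition on the past and on the kind of the next example. This example can complete at most one such transversal, and its vector is still uniform. Hence $(*)$ fails with probability at most $Nm^{-r/12}$.

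For a **DE-LC** strategy, take any transversal in $CB_N$, and consider the last time one of its members entered the case base. The other $r-1$ members were already stored. At any time there are at most $m^{r/25}$ choices for them. Hence $(*)$ fails with probability at most $Nm^{r/25}m^{-r/12}\le m^{-r/300}$. This proves the claim.

*Claim 3: If $(*)$ holds, then $\sum_Re(R)>1/2$.*

Suppose that the sum is at most $1/2$. Then every region satisfies
$$|S(R)|\ge(1-e(R))\,|C(R)|,\qquad |C(R)\setminus S(R)|\le2e(R)\,|S(R)|.\tag{2}$$
Let $t_d$ be the number of stored nodes of depth $d$. The root is stored, since otherwise $e(R_0)=1$. Thus $t_0=1$. By construction,
$$|C(P_d)|=rt_{d-1},\qquad |C(Q_d)|\ge n|S(P_d)|,\qquad |S(Q_d)|\le rt_d.\tag{3}$$
Writing $e_d=e(P_d)+e(Q_d)$, we conclude from (2) and (3) that
$$t_d\ge(1-e_d)\,nt_{d-1}.\tag{4}$$

We show next that a small error forces additional growth:
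$$e_d\le\frac1{80r}\quad\text{implies}\quad t_d\ge\frac98\,nt_{d-1}.\tag{5}$$
Write $t=t_{d-1}$. We may assume $t_d\le2nt$. Then (2) and (3) give, in turn, $|S(Q_d)|\le2rnt$, $|C(Q_d)|\le4rnt$, and $|S(P_d)|\le4rt$. So the numbers $u_P$ and $u_Q$ of raised but unserved demands in $P_d$ and $Q_d$ satisfy
$$u_P\le8e(P_d)\,rt,\qquad u_Q\le4e(Q_d)\,rnt.$$

At least $t-u_P$ stored nodes of depth $d-1$ have a stored transversal. Let $v$ be one of them, and fix a transversal as in $(*)$. For $p\in[n]$, count the stored children of the form $(v,p,z)$, and add the number of unserved demands among $(v,p,i,x^i_p)$, $i\in[r]$.

If there is no such child, this count is $r\ge2$. So the count is always at least $1$. If coordinate $p$ of the sum is $1$, the count is at least $2$, because a single vector $z$ of even weight differs from $(x^1_p,\dots,x^r_p)$. Summing over $p$ and $v$ gives
$$t_d+u_Q\ge\tfrac54\,n(t-u_P).$$
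Therefore $t_d\ge(5/4-10re_d)\,nt$, which proves (5).

Since $\sum_de_d\le1/2$, at most $40r$ of the $80r$ levels violate the premise of (5). Apply (4) at those levels and (5) at the others. As $\prod_d(1-e_d)\ge1/2$ and $(9/8)^{40}>100$, we obtain
$$t_h\ge\tfrac12\,100^rn^h>16^rn^h.$$
Every stored leaf raises a demand of $G$ that no item can serve. Hence $e(G)\ge t_h/(t_h+16^rn^h)>1/2$, a contradiction. This proves the claim.

By Claims 2 and 3 and Lemma 10(2), the error exceeds $1/(16(h+1))$ with probability at least $1/2$. Since $32(h+1)\le2600r$, Assertions (2) and (3) follow. □

### 4.2 Polynomial Learning Rates

In Theorem 12 the learning problem depends on $m$. The next theorem separates the strategy types on a single problem.

**Theorem 13.** *There are a metric similarity measure, a recursive language, a source for it, and a constant $c>0$ with the following properties.*

(1) *$\mathrm{opt}(m)=O(m^{-c})$.*

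(2) *For every $\alpha>0$ and all sufficiently large $N$, every informed **MO-LC** strategy has error greater than $N^{-\alpha}$ after $N$ examples, with probability at least $1/2$.*

*Proof.* For $d\ge1$, put
$$r_d=\lceil\sqrt d\,\rceil,\quad s_d=dr_d,\quad \ell_d=\lceil\log_2(16d)\rceil,\quad n_d=s_d\ell_d,\quad k_d=\prod_{i\le d}r_is_i .$$
We split a vector $u\in\mathbb F_2^{n_d}$ into blocks $u_1,\dots,u_{s_d}$ of length $\ell_d$. Consider the infinite tree in which a node $v$ of depth $d-1$ has the children $(v,j,x)$, where $j\in[s_d]$ and $x\in\mathbb F_2^{\ell_d}$.

There is a positive region $R_0$ of weight $1/4$ with one demand. For each $d\ge1$ there are three regions of weight $1/(4d(d+1))$.

- The negative region $P_d$ consists of the pairs $(v,y)$, where $v$ has depth $d-1$ and $y\in\mathbb F_2^{n_d}$.
- The positive region $Q_d$ has one demand for each node of depth $d$, and a further demand $*_d$.
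- The negative region $G_d$ has one demand for each node of depth $d$, and $k_d\lceil(d!)^{1/4}\rceil$ spare demands.

The items are as follows.

- Every node $v$ has a positive *open item*, which holds all demands $(v,y)$. If $v$ has depth $d\ge1$, it also holds the demand of $v$ in $Q_d$. If $v$ is the root, it also holds the demand of $R_0$ and all $*_d$.
- Every node $v$ of depth $d\ge1$ has a positive *closed item*, which holds the demands of $v$ in $Q_d$ and $G_d$.
- For $v$ of depth $d-1$, $u\in\mathbb F_2^{n_d}$, and $b\in\mathbb F_2$, there is a negative *link* $(v,u,b)$. It holds all $(v,y)$ with $\langle u,y\rangle=b$. It also holds the demands in $Q_d$ of the children $(v,j,u_j)$, $j\in[s_d]$.
- One negative spare item holds all spare demands.

To draw an item, choose $d\ge1$ with probability $2^{-d}$. Then choose uniformly one of the following kinds: the spare item, an open or closed item of depth at most $d$, or a node $v$ of depth less than $d$. In the last case draw the link $(v,u,b)$ with uniform $(u,b)$.

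Define $\nu$ by $\nu\{i\mid i>j\}=1/\log_2(j+2)$ for $j\ge0$. Its point masses decrease, so $\theta_N=1/\log_2(N+2)$.

*Assertion (1).* Fix $h\ge1$. Suppose that $r_d$ links $(v,u^i,b^i)$ at a node of depth $d-1$ satisfy
$$\sum_iu^i=0,\qquad\sum_i(b^i+1)=1.$$
Then they serve every demand $(v,y)$. Indeed, summing the equations $\langle u^i,y\rangle=b^i+1$ would give $0=1$.

There are $(2h)^{O(h)}$ nodes of depth at most $h$, and every corresponding kind has probability at least $(2h)^{-O(h)}$. Moreover, $2^{n_d/r_d}\le(32h)^h$ for $d\le h$. Apply Lemma 11 in dimension $n_d+1$, with $\Lambda=(2h)^{O(h)}$ large enough for a union bound over the nodes. It follows that $(2h)^{O(h)}$ examples contain, with probability at least $1-1/h!$, such links at every node of depth less than $h$, together with the spare item and all open and closed items of depth at most $h$.

Store the spare item and the open item of the root. For every stored open item, store such links. For the children whose demands they raise, store the open items if the depth is less than $h$, and the closed items if it is $h$.

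At most $k_h$ closed items are stored. So $e(G_h)\le(h!)^{-1/4}$, and $e(R)=0$ for all other regions. Thus there is a constant $C$ such that $\mathrm{opt}(m)\le2(h!)^{-1/4}$ whenever $m\ge(2h)^{Ch}$. Choosing the largest such $h$ proves (1).

*Assertion (2).* Let $d_0=\lceil(\log_2 4N)^{2/3}\rceil$. Then $d_0!=N^{o(1)}$, and $2^{-s_d}\le1/(4N)$ for $d\ge d_0$.

*Claim: With probability at least $1/2$, the following holds at every node of depth $d-1$ with $d\ge d_0$. The first $d$ links stored there, or all of them if there are fewer, have linearly independent vectors $u$. Each of them raises at least $s_d/2$ demands not raised by its predecessors.*

Consider an arriving link at such a node, at a time when fewer than $d$ links are stored there. Its vector lies in the span of theirs with probability at most $2^{d-n_d}\le2^{-s_d}$. Each of its blocks repeats an earlier block in the same position with probability at most $d2^{-\ell_d}\le1/16$, independently of the other blocks. So at least half of them do so with probability at most $2^{s_d}16^{-s_d/2}=2^{-s_d}$. A union bound over the $N$ examples proves the claim.

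Assume that this event holds and that $\mathrm{err}(CB_N)\le N^{-\alpha}$. We derive a contradiction for large $N$. Put
$$\delta=N^{-\alpha/2},\qquad h=\lfloor(\alpha/4)\log_2N\rfloor .$$
By Lemma 10(2), $e(R)\le\delta$ for $R_0$ and for all $P_d,Q_d,G_d$ with $d\le h$. Let $t_d$ and $t'_d$ be the numbers of stored open and closed items of depth $d$. Then $t_0=1$. Put $a_d=d$ for $d\ge d_0$, and $a_d=1$ otherwise.

Fix $d\le h$ and write $t=t_{d-1}$. Among the nodes of depth $d-1$, let $f$ count those whose open item is stored but which have fewer than $a_d$ stored links. Let $g$ count those which have a stored link but whose open item is not stored.

At each of the $f$ nodes, at least a fraction $2^{-d}$ of the demands $(v,y)$ is unserved. This follows from linear independence if $d\ge d_0$, and from the absence of links otherwise. Since $e(P_d)\le\delta$,
$$f\le2^d\delta\,(t+g)\le\sqrt\delta\,(t+g).$$
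A single link raises $s_d$ demands. Using the claim and $a_d\sqrt\delta\le1$, we get
$$|C(Q_d)|\ge\frac{s_d}2\big(a_d(t-f)+g\big)\ge\frac{s_da_dt}2\,(1-\sqrt\delta).$$
The demand $*_d$ is served and not raised. Therefore
$$t_d+t'_d+1\ge|S(Q_d)|\ge(1-\delta)\big(|C(Q_d)|+1\big).$$
This gives $t_d+t'_d\ge(1-2\delta)|C(Q_d)|\ge s_da_dt/3$. On the other hand, $e(G_d)\le\delta$ implies $t'_d\le4\delta k_d(d!)^{1/4}$. Consequently,
$$\frac{t_d}{k_d}\ge\frac{a_d}{3r_d}\cdot\frac{t_{d-1}}{k_{d-1}}-4\delta(d!)^{1/4},\tag{6}$$
where $k_0=1$.

Let $\varphi_d=\prod_{i\le d}a_i/(6r_i)$. Since $r_i\le2\sqrt i$,
$$\varphi_d\ge\frac{(d!)^{1/2}}{12^d\,d_0!}.$$
The numbers $(d!)^{1/4}/12^d$ have a positive lower bound, and $\delta\,d_0!$ tends to $0$. So, for large $N$, we have $\varphi_d\ge4\delta(d!)^{1/4}$ for all $d$. Induction using (6) now gives $t_d/k_d\ge\varphi_d$ for all $d\le h$.

Since $h=\Theta(\log N)$, it follows that $t_h\ge\varphi_h>N$. But at most $N$ cases are stored, a contradiction. □

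## 5 Conclusion

In identification in the limit from informant, irrevocable selection is the only one of the four strategy types that loses learning power [4]. We have measured its loss on random examples and for a given similarity measure. For every fixed accuracy the loss is polynomial, whatever the size of the case base, and the worst-case degree of the polynomial is $\Theta(1/\varepsilon)$. Allowing deletions from a small case base does not lower the order of this degree. Polynomial learning rates can be lost altogether, whereas exactly correct case bases can be collected with nearly quadratic overhead.

Two questions remain. Corollary 8 and Theorem 13 show that there is a critical exponent in $(0,2]$ above which polynomial rates carry over to irrevocable selection, and we do not know its value. Furthermore, our strategies use exhaustive computation and our lower bounds use specially constructed measures. It would be useful to know for which familiar measures irrevocable selection is efficient in both time and examples.
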